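# Trading Generator Slope for Energy in Generalized Energy Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized energy based model (GEBM) reweights the output of a generator by an energy, so that multimodal data can be fitted without the steep generator that a GAN needs. We determine how much generator slope an energy can replace. Consider data on an arbitrary compact set, a $\Lambda$-Lipschitz generator with Gaussian input, and an $L$-Lipschitz energy. Up to universal constants, we find the worst-case value of the training objective, KALE. Given one ambient coordinate that the data do not use, we also find the worst-case Wasserstein error of the best model. Both are governed by one truncated majorizing measure integral. For $N$ modes at mutual distance one and $\Lambda,L\ge1$, the best model fails until $\Lambda L$ reaches order $\sqrt{\log N}$, and then has error of order $\sqrt{\log N}/(\Lambda L^2)$. Exact KALE training can forfeit one power of $L$. On a segment, the worst-case errors of the best GAN, the trained GEBM and the best GEBM have orders $1/\Lambda$, $1/(\Lambda L)$ and $\sqrt{\log(eL)}/(\Lambda L^2)$.

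## 1 Introduction

Implicit generative models push Gaussian noise through a generator. When the data have separated modes, the generator must cross the gaps between them, and it leaves mass in those gaps unless it is steep (Cornish et al., 2020; Tanielian et al., 2020; Salmona et al., 2022). The usual methods for stabilizing training act by limiting slopes.

Generalized energy based models (Arbel et al., 2021) add an energy, which can remove the misplaced mass. One motivation for them is that the generator can then be simpler. The theory of GEBMs, however, requires the energy to be Lipschitz too. This leaves a basic question: *what can a GEBM achieve with given slopes for its two components, and does its training procedure achieve it?*

We answer this question in the worst case over all distributions on a given set, with constants that depend neither on the set nor on any dimension. An energy of slope $L$ has a range $1/L$. Below this range it gains at most a constant factor over a GAN. Above it, the energy repairs every scale at which the metric entropy of the data is less than about $\Lambda^2L^2$, and no model in the class resolves the other scales.

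The training objective behaves differently, because it also charges the base for the scales that the energy repairs. As a result, a globally optimal solution of the training problem can be worse than the best model in its own class by a factor of almost $L$.

Section 2 fixes the setting. Section 3 gives the error of the best GEBM, and Section 4 treats training. Section 5 considers unconstrained energies and the cost of sampling. Related work and examples follow in Sections 6 and 7, and the proofs are in the appendices.

## 2 GEBMs with bounded slopes

The data distribution $\mathbb P$ is supported on a compact set $T\subset\mathbb R^d$ of diameter $D>0$. Throughout, $\Lambda\ge D$ and $L\ge0$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\gamma$ for the standard Gaussian measure in any dimension, and $B(x,\varepsilon)$ for a closed ball.

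A **base** is a distribution $\mathbb G=G_\#\gamma$, where the generator $G:\mathbb R^q\to\mathbb R^d$ is $\Lambda$-Lipschitz and the latent dimension $q$ is arbitrary. An **energy** is an $L$-Lipschitz function $E:\mathbb R^d\to\mathbb R$. Together they define the **GEBM**
$$\mathbb Q(dx)=\frac{e^{-E(x)}\,\mathbb G(dx)}{\int e^{-E}d\mathbb G}.$$
For $L=0$ we have $\mathbb Q=\mathbb G$, the model of a GAN. Training minimizes over the base the quantity
$$\mathrm{KALE}_L(\mathbb P\|\mathbb G)=\sup_{E}\mathcal L(E),\qquad \mathcal L(E)=-\int E\,d\mathbb P-\log\int e^{-E}d\mathbb G .$$
We study the worst-case error and the worst-case training loss,
$$\mathrm{Err}(\Lambda,L)=\sup_{\mathbb P}\inf_{\mathbb G,E}W_1(\mathbb P,\mathbb Q),\qquad \mathcal K(\Lambda,L)=\sup_{\mathbb P}\inf_{\mathbb G}\mathrm{KALE}_L(\mathbb P\|\mathbb G),$$
where $\mathbb P$ ranges over all probability measures on $T$.

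**Definition 1 (Entropy integral and critical radius).** Let $\ell=\min(D,1/L)$. For a probability measure $\mu$ on $T$, set
$$h_\mu(x,\varepsilon)=\sqrt{\log\frac{e}{\mu(B(x,\varepsilon))}},\qquad \varphi(\varepsilon,h)=\min\Big\{1,\frac{\min(\varepsilon,\ell)\,h}{\Lambda}\Big\}.$$
The entropy integral up to scale $R$ is
$$J(R)=\inf_\mu\sup_{x\in T}I_R(\mu,x),\qquad I_R(\mu,x)=\int_0^R\varphi\big(\varepsilon,h_\mu(x,\varepsilon)\big)\,d\varepsilon .$$
Let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$, centred in $T$, that cover $T$. With $\sup\emptyset=0$, the critical radius is
$$\varepsilon_*(\lambda)=\sup\Big\{\varepsilon>0:\ \sqrt{\log N(\varepsilon)}>\lambda\,(L+1/\varepsilon)\Big\}.$$

For homogeneous sets one may read $h_\mu(x,\varepsilon)$ as $\sqrt{\log(eN(\varepsilon))}$. The function $\varphi$ is nondecreasing in both arguments, and
$$\varphi(a\varepsilon,bh)\le ab\,\varphi(\varepsilon,h)\qquad\text{for }a,b\ge1. \tag{1}$$

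**Scope.** All results concern populations and global optima over the full Lipschitz classes. The lower bounds hold in every latent dimension. The upper bounds in Theorems 1 and 3 use a large one.

## 3 Approximating with GEBMs

**Theorem 1.** *There is a universal constant $C_0$ such that, for every compact $T$,*
$$\mathrm{Err}(\Lambda,L)\ge c\,\big(\varepsilon_*(C_0\Lambda)+J(\ell)\big).$$
*If $T$ lies in a hyperplane, then*
$$\mathrm{Err}(\Lambda,L)\le C\,\big(\varepsilon_*(\Lambda/200)+J(\ell)\big).$$
*If $L\le1/D$, and in particular for GANs, then $\mathrm{Err}(\Lambda,L)\asymp J(D)$ for every compact $T$.*

The lower bound is proved in Appendix B and the upper bounds in Appendix C. The hyperplane condition can always be met by appending a zero coordinate to the data. The upper bound is attained by a piecewise linear generator and a *linear* energy. The generator leaves the hyperplane while it moves between modes, and the energy penalizes the height.

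**Compared to GANs.** A GAN pays the entropy integral up to the diameter. The energy cuts this integral off at $1/L$, and leaves only the critical radius from the larger scales. That radius has a simple meaning. A GAN can separate modes at distance $\varepsilon$ when their log-cardinality is of order at most $\Lambda^2/\varepsilon^2$. For a GEBM the limit is $\Lambda^2(L+1/\varepsilon)^2$, so the two slopes multiply.

The constants inside $\varepsilon_*$ reflect a threshold. In the first example of Section 7, multiplying $\Lambda$ by a constant divides the error by order $L$.

## 4 Training GEBMs with KALE

### 4.1 The value of the objective

Let $L>0$. The following duality is known (Liu and Chaudhuri, 2018; Dupuis and Mao, 2022; Birrell et al., 2022). Appendix A gives a short proof in the form needed here.

**Proposition 2.** *Every distribution $\mathbb Q$ with a finite first moment satisfies*
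$$\mathrm{KALE}_L(\mathbb P\|\mathbb G)\le L\,W_1(\mathbb P,\mathbb Q)+\mathrm{KL}(\mathbb Q\|\mathbb G). \tag{2}$$
*An energy that maximizes $\mathcal L$ exists, and the GEBM of any such energy gives equality.*

The worst-case training loss is given by the integral from Theorem 1, with no cutoff.

**Theorem 3.** *For every compact $T$,*
$$\mathcal K(\Lambda,L)\asymp L\,J(D).$$
*The upper bound holds in a latent dimension that depends only on $T$, $\Lambda$ and $L$.*

The proof is in Appendices B and C.

### 4.2 The error of the trained model

Fix a latent dimension $q$. Call a GEBM *trained* if its base minimizes $\mathrm{KALE}_L(\mathbb P\|\cdot)$ among bases with this latent dimension, and its energy maximizes $\mathcal L$. Such models exist (Appendix A).

For large $q$, Proposition 2 and Theorem 3 give $W_1(\mathbb P,\mathbb Q)\le CJ(D)$ for every trained model. On a unit segment with $L\ge1$ this bound has order $1/(\Lambda L)$, and it cannot be improved.

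**Proposition 4.** *Let $T=[0,1]\times\{0\}\subset\mathbb R^2$ and $\Lambda,L\ge1$. There is a distribution $\mathbb P$ on $T$ such that, in every latent dimension, every trained GEBM satisfies $W_1(\mathbb P,\mathbb Q)\ge c/(\Lambda L)$.*

See Appendix D for a proof. On the same set, Theorem 1 gives $\mathrm{Err}(\Lambda,L)\asymp\sqrt{\log(eL)}/(\Lambda L^2)$ when $\Lambda\ge C$. The loss comes from the term $\mathrm{KL}(\mathbb Q\|\mathbb G)$ in (2). Training favours a base that needs little correction, even when another base would give a much better corrected model.

## 5 Sampling from exact GEBMs

If the energy is unconstrained and may equal $+\infty$, then $\mathbb P$ is exactly a GEBM whenever $\mathbb P\ll\mathbb G$. What remains is the cost of sampling. If $\mathbb P\le M\mathbb G$, rejection sampling from the base takes $M$ draws on average. The best $M$ is governed by the Gaussian width $w(T)=\mathbb E\sup_{x\in T}\langle Z,x\rangle$, where $Z\sim\gamma$.

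**Proposition 5.** *Every $\mathbb P$ on $T$ has a base of latent dimension $d$ such that*
$$\mathbb P\le e^{3w(T)/\Lambda}\,\mathbb G .$$
*Conversely, some $\mathbb P$ on $T$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb G)\ge c\,w(T)/\Lambda$ for every base.*

The proof is in Appendix D. Since $\log M\ge\mathrm{KL}(\mathbb P\|\mathbb G)$, a slope of order $w(T)$ is necessary and sufficient to sample every distribution on $T$ exactly with a constant acceptance rate. By Proposition 2, trained models with $q\ge d$ also satisfy $W_1(\mathbb P,\mathbb Q)\le3w(T)/(\Lambda L)$.

## 6 Related work

**Limits of Lipschitz generators.** The closest results bound the mass that a generator must place between separated modes, using Gaussian isoperimetry (Tanielian et al., 2020; Issenhuth et al., 2023). Salmona et al. (2022) obtain total variation and KL bounds in the same way, and Tam et al. (2026) study the large gradients forced by multimodal and heavy-tailed targets. Stéphanovitch et al. (2024) construct Wasserstein-optimal generators for empirical measures with uniform noise. Our lower bounds start from the same isoperimetric step. They allow for an energy, add the contributions of all scales, and are matched by upper bounds on general compact sets.

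**Reweighted generators.** Methods close to GEBMs include those of Azadi et al. (2019), Che et al. (2020) and Issenhuth et al. (2022). Issenhuth et al. (2023) discard the latents near the boundaries of simplicial cells, an idea that we use at each node of a tree. Fathi et al. (2024) show that log-Lipschitz perturbations of a Gaussian are Lipschitz images of it. Every GEBM considered here is therefore a GAN, with a slope bound that is exponential in $\Lambda^2L^2$. We know of no earlier matching bounds in the two slopes, for either the error or the objective.

**Majorizing measures.** The functional $J$ is a truncated form of the one that Fernique (1975) and Talagrand (1987) used to characterize Gaussian width. The greedy partitions in Appendix C are standard in that theory. Our hard distributions are the ultrametric skeletons of Mendel and Naor (2013). The fixed point step before their use adapts Lemma 3.1 of that paper, credited there to Bednorz and Ball. The construction for Proposition 5 is the parametrization of Minty (1962), applied to a semi-discrete optimal transport map.

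## 7 Examples

Let $\Lambda,L\ge1$. We consider two sets of diameter one, each placed in a hyperplane.

**Equidistant modes.** Let $T$ consist of $N\ge2$ points at mutual distance one, and set $H=H_L=\sqrt{\log N}$. For $\varepsilon<1$ we have $N(\varepsilon)=N$, and the uniform measure gives $h_\mu=\sqrt{\log(eN)}$. Every $\mu$ gives at least this value at some point.

**A ball.** Let $T$ be a $k$-dimensional ball, and set $H=\sqrt k$ and $H_L=\sqrt{k\log(eL)}$. For $\varepsilon\le1$ we have $(2\varepsilon)^{-k}\le N(\varepsilon)\le(2/\varepsilon)^k$, and the uniform measure satisfies $\mu(B(x,\varepsilon))\ge\varepsilon^k$. For any $\mu$ and $\varepsilon$, averaging over $x$ gives a point with $\mu(B(x,\varepsilon))\le(2\varepsilon)^k$. We use this last bound at $\varepsilon=\ell/4$ and $\varepsilon=1/4$.

Substituting into Theorems 1 and 3 gives the same table for both sets. The segment is the ball with $k=1$.

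| Quantity | Regime | Order |
|---|---|---|
| Best GAN, $\mathrm{Err}(\Lambda,0)$ | all $\Lambda$ | $\min(1,H/\Lambda)$ |
| Best GEBM, $\mathrm{Err}(\Lambda,L)$ | $\Lambda L\le cH$ | $1$ |
| Best GEBM, $\mathrm{Err}(\Lambda,L)$ | $\Lambda L\ge CH_L$ | $H_L/(\Lambda L^2)$ |
| Training loss, $\mathcal K(\Lambda,L)$ | all $\Lambda,L$ | $\min(L,H/\Lambda)$ |

## A Duality for KALE

*Proof of Proposition 2.* Let $\mathbb Q_E$ be the GEBM with energy $E$. Since $\mathrm{KL}(\mathbb Q\|\mathbb Q_E)\ge0$,
$$\mathcal L(E)\le\int E\,d(\mathbb Q-\mathbb P)+\mathrm{KL}(\mathbb Q\|\mathbb G),$$
with equality for $\mathbb Q=\mathbb Q_E$. This gives (2).

Normalize energies by $E(0)=0$. Every function $e^{a|x|}$ is $\mathbb G$-integrable, so a maximizer $E^\star$ exists by Arzelà–Ascoli and dominated convergence. Differentiating $\mathcal L$ along the segment from $E^\star$ to any energy $E$ gives $\int(E-E^\star)\,d(\mathbb Q_{E^\star}-\mathbb P)\le0$. Kantorovich duality then gives $\int E^\star d(\mathbb Q_{E^\star}-\mathbb P)=LW_1(\mathbb P,\mathbb Q_{E^\star})$, which proves equality in (2). ∎

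In a fixed latent dimension, KALE is lower semicontinuous under locally uniform convergence of generators. The energy $L|x|$ shows that it tends to infinity with $|G(0)|$. Trained models therefore exist, again by Arzelà–Ascoli.

## B Lower bounds

We use two published results.

**Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). Let $\Phi$ be the standard normal distribution function. If a Borel set $U$ contains the $\delta$-neighbourhood of a Borel set $U'$, then applying the Gaussian inequality to their preimages gives, for every base,
$$\Phi^{-1}(\mathbb G(U))\ge\Phi^{-1}(\mathbb G(U'))+\delta/\Lambda. \tag{3}$$
Set $\theta(u)=\sqrt{\log(e/u)}$ for $u\le1/2$, and $\theta(u)=0$ otherwise. The function $\log\Phi$ is concave, and its derivative at $\Phi^{-1}(u)$ is at least $c\,\theta(u)$. Hence
$$\mathbb G(U')\le\mathbb G(U)\exp\big(-c\,\delta\,\theta(\mathbb G(U))/\Lambda\big). \tag{4}$$

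**Ultrametric skeletons** (Mendel and Naor, 2013, Theorem 1.1). There is a universal $K\ge1$ with the following property. For every finitely supported probability measure $\mu$ there are a set $S\subset\operatorname{supp}\mu$, an ultrametric $d_U$ on $S$, and a probability measure $\mathbb P$ on $S$ such that, for $x,y\in S$ and $r\ge0$,
$$|x-y|\le d_U(x,y)\le K|x-y|,\qquad \mathbb P(B(x,r))\le\mu(B(x,Kr))^{1/2}. \tag{5}$$

We treat two cases together.

- **(a)** $R=\ell$, $\mathbb Q$ is any GEBM with base $\mathbb G$, and $\Delta=W_1(\mathbb P,\mathbb Q)$. Put $\Delta_*=\mathrm{Err}(\Lambda,L)$.
- **(b)** $R=D$, $\mathbb Q$ is the GEBM of an optimal energy for $\mathbb G$, and $\Delta=W_1(\mathbb P,\mathbb Q)+\mathrm{KL}(\mathbb Q\|\mathbb G)/L$. Put $\Delta_*=\mathcal K(\Lambda,L)/L$.

In both cases $\Delta_*=\sup_{\mathbb P}\inf\Delta$.

Let $\mathbb P$ be supported on a finite set $S\subset T$, with an ultrametric satisfying the first part of (5). For $j\ge0$ put $r_j=2^{-j}R$, and let $\mathcal A_j$ be the partition of $S$ into closed $d_U$-balls of radius $Kr_j$. Its cells have diameter at most $Kr_j$ and are more than $r_j$ apart. For $A\in\mathcal A_j$ define
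$$U_A=\{y:\operatorname{dist}(y,A)<r_j/2\},\qquad \theta_A=\theta(\mathbb G(U_A)).$$
The sets $U_A$ of one level are disjoint. Lemma 6 below states that
$$\sum_{j\ge0}\sum_{A\in\mathcal A_j}\mathbb P(A)\,r_j\,\varphi(r_j,\theta_A)\le C\Delta. \tag{6}$$

*Proof of the lower bounds in Theorems 1 and 3.*

**Two points.** Let $\mathbb P$ be uniform on two points at distance $D$, with $d_U(x,y)=K|x-y|$. The cells of $\mathcal A_1$ are singletons, and one of them has $\mathbb G(U_A)\le1/2$, so $\theta_A\ge1$. Since $\varphi(R,1)=\ell/\Lambda$, (1) and (6) give
$$R\ell/\Lambda\le C\Delta_*. \tag{7}$$

**Choice of a hard distribution.** Put $\delta=J(R)/4>0$, and let $T'\subset T$ be a finite $\delta$-net. Each $I_R(\mu,x)$ is continuous in $\mu$ on the simplex of probability measures on $T'$. Apply Kakutani's theorem to the map that sends $\mu$ to the set of probability measures on $\arg\max_{T'}I_R(\mu,\cdot)$. It gives a measure $\mu$ supported on its own set of maximizers.

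If $y\in T$ and $x\in T'$ are within $\delta$, then $B(y,\varepsilon)\supset B(x,\varepsilon/2)$ for $\varepsilon\ge2\delta$. By (1), $I_R(\mu,y)\le2\delta+4I_R(\mu,x)$. Therefore
$$I_R(\mu,x)\ge J(R)/8\qquad\text{for all }x\in\operatorname{supp}\mu .$$

Take $S$ and $\mathbb P$ from (5), and set $\eta_A=\sqrt{\log(e/\mathbb P(A))}$. If $x\in A\in\mathcal A_j$, then $\eta_A\ge h_\mu(x,K^2r_j)/\sqrt2$. Split $I_R(\mu,x)$ over the intervals $[K^2r_j,2K^2r_j]$, use (1), and average over $x\sim\mathbb P$. This gives
$$J(R)\le C\sum_j\sum_{A\in\mathcal A_j}\mathbb P(A)\,r_j\,\varphi(r_j,\eta_A). \tag{8}$$

**Comparison of $\eta_A$ and $\theta_A$.** If $\mathbb G(U_A)\le\sqrt{\mathbb P(A)}/2$, then $\theta_A\ge\eta_A/\sqrt2$. By (6), these cells contribute at most $C\Delta$ to (8).

For the other cells of a given level, the inequality $p\log(e/p)\le1$ gives
$$\sum\mathbb P(A)\eta_A\le\sum\sqrt{\mathbb P(A)}\le2\sum\mathbb G(U_A)\le2 .$$
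Since $\varphi(r_j,\eta_A)\le\ell\eta_A/\Lambda$, they contribute at most $CR\ell/\Lambda$ over all levels. Taking the infimum over models and using (7), we obtain $J(R)\le C\Delta_*$. This proves the lower bound in Theorem 3, and the term $J(\ell)$ in Theorem 1.

**The critical radius.** Suppose $\sqrt{\log N(\varepsilon)}>C_0\Lambda(L+1/\varepsilon)$. Then $\varepsilon<D\le\Lambda$. Choose $N\ge N(\varepsilon)$ points of $T$ that are more than $\varepsilon$ apart, and let $\mathbb P$ be uniform on them. For large $C_0$ we have $N\ge4$.

The open balls $U$ of radius $\varepsilon/2$ around these points are disjoint. For any base, at least half of them satisfy $\mathbb G(U)\le2/N$, and hence $\theta(\mathbb G(U))\ge\sqrt{\log N}$. For such a ball, let $U'$ be the concentric open ball of radius $\varepsilon/4$. An energy oscillates by at most $L\varepsilon$ on $U$, so (4) gives
$$\mathbb Q(U')\le e^{L\varepsilon-cC_0(L\varepsilon+1)}\,\mathbb Q(U)\le e^{-2}\,\mathbb Q(U)$$
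when $C_0$ is large. These balls $U'$ have total $\mathbb Q$-mass at most $e^{-2}$, while their centres have $\mathbb P$-mass at least $1/2$. Thus $W_1(\mathbb P,\mathbb Q)\ge(1/2-e^{-2})\varepsilon/4$. Taking the supremum over $\varepsilon$ completes the proof. ∎

**Lemma 6.** *Inequality (6) holds in cases (a) and (b).*

*Proof.* For $A\in\mathcal A_j$ write $r_A=r_j$ and $U_A'=\{y:\operatorname{dist}(y,A)<r_A/4\}$. The set $U'_A$ is the disjoint union of the sets $U_B$ over the cells $B\in\mathcal A_{j+1}$ contained in $A$.

When $\mathbb G(U_A)>0$, let $s_A$ and $t_A$ be the conditional probabilities of the shell $U_A\setminus U'_A$ given $U_A$, under $\mathbb Q$ and $\mathbb G$ respectively. The other cells have $\mathbb Q(U_A)=0$, and are omitted from sums weighted by $\mathbb Q(U_A)$. By (4),
$$t_A\ge1-e^{-a},\qquad a=c\,r_A\theta_A/\Lambda .$$

The shells of all levels are pairwise disjoint, and the shell of $A$ is at distance at least $r_A/4$ from $S$. Hence
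$$\sum_A\mathbb Q(U_A)\,r_As_A\le4W_1(\mathbb P,\mathbb Q). \tag{9}$$
Now refine a partition of $\mathbb R^d$ level by level, splitting each $U_A$ into its shell and $U'_A$, and then $U'_A$ into the sets $U_B$. Write $\mathrm{kl}$ for the Bernoulli divergence. Data processing and the chain rule give
$$\sum_A\mathbb Q(U_A)\,\mathrm{kl}(s_A\|t_A)\le\mathrm{KL}(\mathbb Q\|\mathbb G). \tag{10}$$

In case (a), $Lr_A\le1$, so the energy oscillates by at most $K+1$ on $U_A$. Therefore $s_A\ge e^{-K-1}t_A\ge c\,\varphi(r_A,\theta_A)$.

In case (b), put $b=Lr_A$. The Gibbs variational principle gives
$$bs_A+\mathrm{kl}(s_A\|t_A)\ge-\log\big(1-(1-e^{-a})(1-e^{-b})\big)\ge c\min(a,b,ab).$$
For the last step, the middle expression is at least $\min(a,b)-\log2$, which suffices if $\min(a,b)\ge2$. It is also at least $(1-e^{-a})(1-e^{-b})$, which suffices otherwise. Since $r_A\le D$, we have $\min(a,b,ab)\ge cLr_A\varphi(r_A,\theta_A)$.

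In both cases, (9) and (10) now give $\int F\,d\mathbb Q\le C\Delta$ for the function
$$F=\sum_Ar_A\,\varphi(r_A,\theta_A)\,\mathbf 1_{U_A}.$$
If $x\in A$ and $|x-y|<r_A/2$, then $y\in U_A$. So for $x\in S$ and any $y$,
$$F(x)-F(y)\le\sum_{j:\,r_j\le2|x-y|}r_j\le4|x-y|.$$
It follows that $\int F\,d\mathbb P\le\int F\,d\mathbb Q+4W_1(\mathbb P,\mathbb Q)\le C\Delta$, which is (6). ∎

## C Upper bounds

### C.1 The generator

**Argmax cells.** Take offsets $\beta\in[-\infty,\infty)^M$, not all infinite. Let $V_i$ be the closed convex set of $z\in\mathbb R^M$ on which $z_i+\beta_i$ is maximal, and let $\iota(z)$ be the maximizing index. The margin $m(z)$ is the largest of these values minus the second largest, with $m=\infty$ if only one offset is finite. When finite, $m$ is $\sqrt2$-Lipschitz. By Lemma 7 below, the offsets can be chosen to give $\iota$ any prescribed law.

**Labels.** Fix a probability measure $\mu$ on $T$ and radii $r_0=D,r_1,\dots,r_n$ with $0<r_j\le r_{j-1}/2$. At each level $j\ge1$, choose centres in $T$ one after another. Each new centre maximizes $\mu(B(\cdot,r_j/3))$ among the points at distance at least $r_j$ from the earlier centres. The maxima exist by upper semicontinuity, and the process ends by compactness.

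Let $i_j(x)$ be the index of the first centre at distance less than $r_j$ from $x$. The point $x$ was a candidate at each of the first $i_j(x)$ steps, and the balls of radius $r_j/3$ around the centres are disjoint. Hence $i_j(x)\,\mu(B(x,r_j/3))\le1$.

Put $\varphi_j(x)=\varphi\big(r_j,\sqrt{\log(e\,i_j(x))}\big)$. Integrating over the intervals $[r_j/6,r_j/3]$ and using (1) gives
$$\sum_{j\ge1:\,r_j\le R}r_j\varphi_j(x)\le C\,I_R(\mu,x). \tag{11}$$

**Words.** We encode $x$ by a word $\omega(x)=(\omega_1,\dots,\omega_n)$. Say that $x$ *stops* at the first level $j$ with $\varphi_j(x)=1$. Before that level set $\omega_j=i_j(x)+1$, and from that level on set $\omega_j=1$.

Fix $y_0\in T$. Let $y_j$ be centre number $\omega_j-1$ of level $j$ if $\omega_j>1$, and let $y_j=y_{j-1}$ otherwise. If $r_{j-1}=2r_j$ at the levels where stopping can occur, then
$$|x-y_n|\le r_n+2\sum_jr_j\varphi_j(x),\qquad \frac{\min(r_j,\ell)\sqrt{\log(e\omega_j)}}{\Lambda}\le2\varphi_j(x), \tag{12}$$
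where $j$ runs over those levels. The second bound holds before stopping because $\varphi_j<1$ there. It holds afterwards because its left side is then $\varphi(r_j,1)$.

Let $\pi_\omega:[0,D]\to\operatorname{conv}T$ be the piecewise linear path with $\pi_\omega(r_j)=y_j$ that is constant on $[0,r_n]$. It is $3$-Lipschitz, because
$$|y_j-y_{j-1}|\le r_j+r_{j-1}\le3(r_{j-1}-r_j).$$

**Decoding the latent.** Let $X\sim\mathbb P$. For each prefix of $\omega(X)$ with positive probability, choose offsets such that $\iota$, under $\gamma$, has the conditional law of the next letter. Impossible letters have offset $-\infty$.

The latent is $z=(z^1,\dots,z^n)$, with blocks in $\mathbb R^M$, where $M$ exceeds the number of centres at every level. Read a word $\omega$ from $z$, obtaining letter $j$ from $z^j$ with the offsets of the prefix read so far. Let $m_j$ be the margin at this step, and define
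$$\sigma_j(z)=\big(r_{j-1}-\Lambda m_j/5\big)_+,\qquad G(z)=\pi_\omega\Big(\max_j\sigma_j(z)\Big).$$

This definition does not depend on how ties are broken. Suppose two readings first differ at level $j$. They have the same $\sigma_1,\dots,\sigma_j$, with $\sigma_j=r_{j-1}$, and all later $\sigma_i$ are smaller than this. The two paths also agree on $[r_{j-1},D]$.

The latents compatible with a given word form a closed convex set, on which $G$ is $(3\sqrt2\Lambda/5)$-Lipschitz. Finitely many such sets cover the latent space, so $G$ has this Lipschitz constant globally. Moreover,
$$|G(z)-y_n|\le3\sum_j\sigma_j(z). \tag{13}$$

Given the word $\omega(X)$, let $V^j$ be the cell of its $j$th letter, and let $\tilde V^j=V^j\cap\{m_j\ge5r_{j-1}/\Lambda\}$. Thus $\sigma_j$ vanishes on $\tilde V^j$. As $5r_{j-1}/\Lambda\le5$, Lemma 7 gives
$$\kappa_j:=\mathbb E\log\frac{\gamma(V^j)}{\gamma(\tilde V^j)}\le C\,\frac{r_{j-1}}\Lambda\,\mathbb E\sqrt{\log(e\,\omega_j(X))}. \tag{14}$$

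### C.2 Proofs of the upper bounds

*Proof of the upper bound in Theorem 3.* Take $r_j=2^{-j}D$. Define a latent distribution $\nu$ by drawing $X\sim\mathbb P$ and then drawing the blocks independently:

- if $r_j>\ell$, draw $z^j$ from $\gamma(\cdot\mid\tilde V^j)$;
- if $r_j\le\ell$, draw $z^j$ from $\gamma(\cdot\mid V^j)$.

A word has probability $\prod_j\gamma(V^j)$, so $\mathrm{KL}(\nu\|\gamma)=\sum_{r_j>\ell}\kappa_j$.

At a level with $r_j>\ell$ we have $\ell=1/L$ and $\sigma_j=0$. By (12) and (14), $\kappa_j/L\le Cr_j\mathbb E\varphi_j(X)$.

At a level with $r_j\le\ell$, the inequality $1-u\le\log(1/u)$ gives $\nu(\sigma_j>0)\le\kappa_j$. Hence
$$\mathbb E_\nu\sigma_j\le r_{j-1}\kappa_j\le Cr_j\mathbb E\varphi_j(X). \tag{15}$$

Apply (2) to $G_\#\nu$, and use data processing and (11)–(13). This yields
$$\frac1L\mathrm{KALE}_L(\mathbb P\|G_\#\gamma)\le\mathbb E|X-G(z)|+\frac1L\mathrm{KL}(\nu\|\gamma)\le r_n+C\sup_xI_D(\mu,x).$$
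Choose $\mu$ with $\sup_xI_D(\mu,x)\le2J(D)$, and $n$ with $r_n\le J(D)$. The latent dimension $nM$ does not depend on $\mathbb P$. ∎

*Proof of the upper bounds in Theorem 1.* If $L\le1/D$, then $\ell=D$, and the construction above has $\nu=\gamma$. It gives $W_1(\mathbb P,G_\#\gamma)\le CJ(D)$ with zero energy.

Now suppose that $\ell=1/L<D$ and that $T$ lies in a hyperplane with unit normal $v$. Put
$$\bar\varepsilon=\varepsilon_*(\Lambda/200),\qquad r_1=\max(\ell/2,4\bar\varepsilon).$$
If $r_1>D/2$, then $\bar\varepsilon>D/8$, and a constant generator suffices. Otherwise use the construction of Appendix C.1, with stopping allowed only from level $2$ on. If $r_1>\ell/2$, take $n=1$. If $r_1=\ell/2$, take $r_j=2^{-j}\ell$ for $j\ge1$, and $n$ so large that $r_n\le J(\ell)$. Choose $\mu$ with $\sup_xI_\ell(\mu,x)\le2J(\ell)$.

**The first level.** Let $N$ be its number of centres. Then $N\le N(r_1/3)$ and $r_1/3>\bar\varepsilon$, so
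$$\sqrt{\log N}\le\frac{\Lambda}{200}\Big(L+\frac3{r_1}\Big)\le\frac{7\Lambda L}{200}. \tag{16}$$
The balls of radius $\ell/6$ around these centres are disjoint, so every probability measure gives one of them mass at most $1/N$. Since $\Lambda L>1$, (16) implies $\sqrt{\log(eN)}\le2\Lambda L$. Therefore
$$J(\ell)\ge\int_0^{\ell/6}\varphi\big(\varepsilon,\sqrt{\log(eN)}\big)\,d\varepsilon\ge c\,\frac{\sqrt{\log(eN)}}{\Lambda L^2}. \tag{17}$$

**The model.** Define
$$\tilde G(z)=G(z)+\sigma_1(z)\,v,\qquad E(x)=L\langle x-y_0,v\rangle .$$
The Lipschitz constant of $\tilde G$ is at most $\sqrt{9+1}\cdot\sqrt2\Lambda/5<\Lambda$. With $b=\Lambda L/5$ and $s=5D/\Lambda$, we have $E(\tilde G(z))=b(s-m_1)_+$. The resulting GEBM is therefore
$$\mathbb Q=\tilde G_\#(\nu_1\otimes\gamma\otimes\dots\otimes\gamma),\qquad \nu_1\propto e^{-b(s-m_1)_+}\gamma .$$

Using Lemma 7, change the offsets of the first level so that the first letter has the law of $\omega_1(X)$ under $\nu_1$. The whole word then has the law of $\omega(X)$, so it can be coupled with $X$. Inequality (15) still holds for $j\ge2$.

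By (16), $\sqrt{2\log N}\le b/4$. Lemma 8 and (17) give
$$\mathbb E_{\nu_1}\sigma_1=\frac\Lambda5\,\mathbb E_{\nu_1}(s-m_1)_+\le C\,\frac{\sqrt{\log(eN)}}{\Lambda L^2}\le CJ(\ell).$$
Combining this with (11)–(13) and (15), we get
$$W_1(\mathbb P,\mathbb Q)\le r_n+CJ(\ell)\le4\bar\varepsilon+CJ(\ell).\qquad∎$$

### C.3 Properties of argmax cells

For $b\ge0$ and $0<s\le5$, let $\nu_b$ be the probability measure proportional to $e^{-b(s-m)_+}\gamma$, so that $\nu_0=\gamma$. Since $V_i\cap\{m\ge s\}=V_i+se_i$,
$$\gamma(V_i\cap\{m\ge s\})=\int_{V_i}e^{-sz_i-s^2/2}\,d\gamma(z). \tag{18}$$

**Lemma 7.** *For every probability vector $p$ there are offsets such that $\iota$ has law $p$ under $\nu_b$. For $b=0$ these offsets satisfy*
$$\sum_ip_i\log\frac{p_i}{\gamma(V_i\cap\{m\ge s\})}\le Cs\sum_ip_i\sqrt{\log(ei)} .$$

*Proof.* For $\alpha$ in the probability simplex take $\beta_i=\log\alpha_i$, and let $f(\alpha)$ be the law of $\iota$ under $\nu_b$. Ties have measure zero, so $f$ is continuous by dominated convergence. Also, $f_i(\alpha)=0$ exactly when $\alpha_i=0$. By Brouwer's theorem, a continuous self-map of a simplex that sends each face into itself is onto.

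Now let $b=0$. By (18) and Jensen's inequality on each $V_i$, the left side is at most $s\,\mathbb EZ_\iota+s^2/2$. Finally,
$$\mathbb EZ_\iota\le2\,\mathbb E\sqrt{\log\iota}+\sum_i\mathbb E\big(Z_i-2\sqrt{\log i}\big)_+\le2\,\mathbb E\sqrt{\log\iota}+\sum_ii^{-2}.\qquad∎$$

**Lemma 8.** *Suppose that $b>0$, that at most $N$ offsets are finite, and that $H:=\sqrt{2\log N}\le b/4$. Then*
$$\mathbb E_{\nu_b}(s-m)_+\le C\sqrt{\log(eN)}/b^2.$$

*Proof.* Put $Y=(s-m)_+$. If only one offset is finite, then $Y=0$. Otherwise let $Z^*$ be the largest coordinate among those with finite offsets.

Since $\mathbb E_\gamma Z^*\le H$, summing (18) and applying Jensen's inequality gives $\gamma(m\ge s)\ge e^{-sH-s^2/2}$. Hence $d\nu_b/d\gamma\le e^{sH+s^2/2}$. A union bound then gives, for $u\ge0$,
$$\nu_b(Z^*>H+s+u)\le e^{(H+s)^2/2-(H+s+u)^2/2}\le e^{-u^2/2}.$$
From now on, expectations are under $\nu_b$. The tail bound implies
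$$\mathbb EZ^*\le H+7,\qquad \mathbb E(Z^*-b/2)_+\le C/b. \tag{19}$$
For the second estimate, the expectation is bounded when $b\le40$, and $H+s\le3b/8$ when $b\ge40$.

Fix all coordinates except $z_i$. The cell $V_i$ is then a half-line, on which $m$ increases from $0$ with slope one. Along it, the density $\rho$ of $\nu_b$ satisfies $\rho'=(b\mathbf 1_{Y>0}-z_i)\rho$. For a nonnegative bounded Lipschitz function $F$ of $m$, the integral of $(F\rho)'$ over the half-line is nonpositive. Integrating over the other coordinates and summing over $i$ gives
$$\mathbb E\big[F'+(b\mathbf 1_{Y>0}-Z_\iota)F\big]\le0 .$$
The choice $F=1$ gives $b\,\nu_b(Y>0)\le\mathbb EZ^*$. The choice $F=Y$ gives
$$b\,\mathbb EY\le\nu_b(Y>0)+\mathbb E[Z^*Y]\le\frac{\mathbb EZ^*}b+\frac b2\,\mathbb EY+s\,\mathbb E(Z^*-b/2)_+ .$$
The claim follows from (19). ∎

## D The training gap and exact representation

*Proof of Proposition 4.* Let $n=\lceil AL\rceil$ for a large universal constant $A$. Let $\mathbb P$ be uniform on the points $(j/n,0)$, $1\le j\le n$.

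**A base with small loss.** Start from the monotone step function that sends one Gaussian coordinate to $\mathbb P$. Its jumps are at least $\sqrt{2\pi}/n$ apart. Replace each jump by a centred ramp of length $1/(n\Lambda)$. The new generator is $\Lambda$-Lipschitz. It differs from the step function by at most $1/n$, on a set of measure at most $1/\Lambda$. By (2) with $\mathbb Q=\mathbb G$, its loss is at most $L/(n\Lambda)$.

Consequently, any trained model $\mathbb Q$ with base $\mathbb G$ satisfies
$$W_1(\mathbb P,\mathbb Q)\le\frac1{n\Lambda}\le\frac1A,\qquad \mathrm{KL}(\mathbb Q\|\mathbb G)\le\frac1{A\Lambda}. \tag{20}$$

**The trained base fills the gaps.** For large $A$, (20) and Pinsker's inequality show that $\mathbb G$ gives mass at least $1/10$ to each of $\{x_1\le1/3\}$ and $\{x_1\ge2/3\}$. Applying (3) to half-planes, we see that the law of $x_1$ under $\mathbb G$ dominates $c/\Lambda$ times Lebesgue measure on $(1/3,2/3)$.

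The function $E_n(x)=\operatorname{dist}(nx_1,\mathbb Z)$ is $n$-Lipschitz and vanishes on the support of $\mathbb P$. Hence
$$\mathrm{KALE}_n(\mathbb P\|\mathbb G)\ge-\log\int e^{-E_n}d\mathbb G\ge\int(1-e^{-E_n})\,d\mathbb G\ge c_1/\Lambda,$$
where $c_1>0$ does not depend on $A$. Now apply (2), with slope $n$, to the trained model $\mathbb Q$. With (20), this gives
$$nW_1(\mathbb P,\mathbb Q)\ge(c_1-1/A)/\Lambda.$$
Taking $A\ge2/c_1$ proves the claim. ∎

*Proof of Proposition 5.* Translate $T$ so that it contains $0$, which does not change $w(T)$.

**Finite support.** Let $\mathbb P=\sum_ip_i\delta_{x_i}$ with distinct points $x_i$. For offsets $\beta$, let $V_i$ be the set of $z\in\mathbb R^d$ on which $\langle z,x_i\rangle+\beta_i$ is maximal. Write $\iota(z)$ for the maximizing index, and put $\tilde V_i=V_i+x_i/\Lambda$.

If $z\in V_i$ and $z'\in V_k$, then $\langle z-z',x_i-x_k\rangle\ge0$. Thus $\tilde V_i$ and $\tilde V_k$ are at least $|x_i-x_k|/\Lambda$ apart, and the map equal to $x_i$ on each $\tilde V_i$ is $\Lambda$-Lipschitz. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and project onto $\operatorname{conv}T$ to obtain $G$.

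For any offsets, Jensen's inequality gives
$$\sum_i\gamma(\tilde V_i)=\mathbb E\exp\Big(-\frac{\langle Z,x_\iota\rangle}\Lambda-\frac{|x_\iota|^2}{2\Lambda^2}\Big)\ge\exp\Big(-\frac{w(T)}\Lambda-\frac{D^2}{2\Lambda^2}\Big)\ge e^{-3w(T)/\Lambda}.$$
The last step uses $D\le\Lambda$ and $D\le\sqrt{2\pi}\,w(T)$. The surjectivity argument in Lemma 7 provides offsets for which $\gamma(\tilde V_i)$ is proportional to $p_i$. For these offsets, $\mathbb P\le e^{3w(T)/\Lambda}\mathbb G$.

**General support.** Approximate $\mathbb P$ weakly by finitely supported measures on $T$. Their generators are $\Lambda$-Lipschitz with values in $\operatorname{conv}T$, so a subsequence converges locally uniformly. The inequality between measures passes to the weak limit.

**The converse.** Choose a finite $T'\subset T$ of diameter $D$ with $w(T')\ge w(T)/2$, and compute $J$ on $T'$. As $L\to\infty$, the continuous functions $\mu\mapsto L\max_xI_D(\mu,x)$ increase to $\Lambda^{-1}\max_x\int_0^Dh_\mu(x,\varepsilon)\,d\varepsilon$. The simplex is compact, so their minima increase to the minimum of this limit.

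The bound of Fernique (1975) states that $w(T')\le C\max_x\int_0^Dh_\mu(x,\varepsilon)\,d\varepsilon$ for every $\mu$. Hence $LJ(D)\ge c\,w(T)/\Lambda$ for large $L$. Apply Theorem 3 to $T'$, and use $\mathrm{KL}\ge\mathrm{KALE}_L$, which is (2) with $\mathbb Q=\mathbb P$. ∎
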